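# Nearly sharp sparsity lower bounds for incomplete Hessian Newton minimization of charged periodic molecular systems

Claude

*Autonomous unpublished manuscript*

**Abstract** The truncated incomplete Hessian Newton method (T-IHN) replaces a dense Hessian by a sparse matrix, and its local rate depends on their relative condition number $\kappa$. This paper bounds $\kappa$ from below for the Ewald energy of $N$ atoms at fixed density in a periodic cube. The net charge is assumed proportional to $N$, the atoms separated, the charges and Hessian bounded, and the other interactions short-ranged. At any such local minimum point, every positive definite approximation with $m$ nonzero entries satisfies $\kappa^{3/2}m\ge cN^{4/3}/\log N$, whatever its pattern and values. For equal charges with no other interactions, the assumptions hold at every local minimum point. Moreover, for a cubic crystal of equal charges joined by springs, the trade-off is shown to be attained up to the logarithmic factor.

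**Keywords** Incomplete Hessian Newton method · Lower bound · Spectral sparsification · Molecular potential minimization

## 1 Introduction

The truncated incomplete Hessian Newton method (T-IHN) of Xie and Ni [16] computes search directions from a sparse matrix $M(x)$ in place of the dense Hessian $H(x)$. Let $M_*$ and $H_*$ be their values at a minimum point $x^*$. Assuming that these matrices and the inner preconditioner are symmetric positive definite (SPD), Xie and Zarrouk [17] proved that the unit steplength is eventually admissible if

$$\rho(M_*^{-1}H_*-I)<\min\{1-2\alpha,\beta\}. \tag{1}$$

Here $\rho$ is the spectral radius and $\alpha,\beta$ are the Wolfe parameters. With enough inner iterations they also obtained Q-linear convergence. For molecular energies they built $M(x)$ by a distance cutoff, since the Coulomb blocks of the Hessian decay like the inverse cube of the distance. We ask how sparse $M_*$ can be under (1), and how much the rate deteriorates when it is sparser.

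Existing results suggest that nearly linearly many entries should suffice for $N$ atoms. A sum of positive semidefinite pair terms always has a spectrally equivalent matrix with $O(N)$ nonzeros [1, 7]. For stable Bravais crystals with short-range forces, a graph Laplacian gives a condition number independent of $N$ [14]. For a Coulomb crystal, entrywise sampling [5] reaches any fixed *absolute* error in the spectral norm with $N\,\mathrm{polylog}\,N$ nonzeros. The closest lower bounds that we know concern absolute error [2, 5], or preconditioners from prescribed matrix algebras [13]. We know of no earlier bound of order $N^{1+c}$ for arbitrary sparse preconditioners of a molecular Hessian.

In this paper we prove such a bound for periodic systems whose net charge is proportional to $N$ (Assumption 1). If $M$ is symmetric, has $m$ nonzero entries, and satisfies $H_*\preceq M\preceq\kappa H_*$, then

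$$\kappa^{3/2}\,m\ \ge\ c\,N^{4/3}/\log N. \tag{2}$$

The pattern and the values of $M$ may be chosen with full knowledge of $x^*$, and the configuration need not be a crystal. For these systems, (2) has two immediate consequences:

- Condition (1), with fixed Wolfe parameters, requires $\Omega(N^{4/3}/\log N)$ nonzeros.
- With $O(N)$ nonzeros, $\kappa=\Omega(N^{2/9}/\log^{2/3}N)$.

A fixed distance cutoff does worse, with $\kappa=\Omega(N^{2/3})$. For a charged cubic crystal we show that all three exponents are attained, as is the trade-off (2) apart from its logarithm.

The physical mechanism is classical. In a Coulomb crystal, long transverse waves are soft while long longitudinal waves stay stiff, in accordance with Kohn's sum rule [6]. Similar formulas are used for Coulomb liquids [10], and the Coulomb singularity also causes ill-conditioning in self-consistent field iterations [11]. Our main step is to show that a sparse matrix cannot tell the two kinds of waves apart. We read each row as a system of point dipoles and apply a weighted isoperimetric inequality to its potential.

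Section 2 describes the energy and the method. The lower bounds are proved in Sect. 3, and the matching matrices are obtained in Sect. 4. Section 5 discusses the scope of the results.

## 2 The energy function and the T-IHN method

Let $L=N^{1/3}$ and $\mathbb T=(\mathbb R/L\mathbb Z)^3$, so that $\mathbb T$ has volume $N$. For $x=(X_1,\dots,X_N)\in\mathbb T^N$, put $X_{ij}=X_i-X_j$ and $r_{ij}=|X_{ij}|$, where $|X|$ is the distance to the origin. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\dagger$ for the conjugate transpose, and $\mathbf e_1,\mathbf e_2,\mathbf e_3$ for the unit vectors of $\mathbb R^3$.

Set $\Gamma=(2\pi/L)\mathbb Z^3$ and $\hat v(\xi)=\int v(X)e^{-\mathrm i\xi\cdot X}dX$. Compactly supported functions on $\mathbb R^3$ are transferred to $\mathbb T$ by periodization, which preserves $\hat v$ on $\Gamma$. Let $P_\xi=\xi\xi^T/|\xi|^2$, $P_0=0$, and $P_\xi^\perp=I-P_\xi$. We fix a smooth radial function $\eta\ge0$ with integral one and support in the unit ball, and put $\eta_h=h^{-3}\eta(\cdot/h)$. Then $\hat\eta\ge1/2$ on the unit ball.

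The Ewald potential $G$ is defined by $\hat G(0)=0$ and $\hat G(\xi)=4\pi/|\xi|^2$ for $\xi\in\Gamma\setminus\{0\}$. It is the periodic Coulomb potential with a uniform neutralizing background, as computed by particle mesh Ewald codes [8]. For $0\ne X\in[-L/2,L/2]^3$,

$$\Delta G(X)=4\pi/N,\qquad G(X)=|X|^{-1}+L^{-1}G_0(X/L), \tag{3}$$

where $G_0$ is a fixed smooth function. We minimize

$$f(x)=E_{\rm sr}(x)+\sum_{i<j}q_iq_jG(X_{ij})+\tfrac12|X_1|^2 . \tag{4}$$

The term $E_{\rm sr}$ is translation invariant and contains the bonded and van der Waals energies. The last term tethers one atom. Without it, translations would make every Hessian singular.

At a local minimum point we have $X_1=0$, and the three terms of (4) give $H_*=S+A+J$. In $3\times3$ blocks, $J$ vanishes except for $J_{11}=I$, and

$$\sum_jS_{ij}=\sum_jA_{ij}=0,\qquad A_{ij}=-q_iq_j\nabla^2G(X_{ij})\quad(i\ne j). \tag{5}$$

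**Assumption 1** The point $x^*$ is a local minimum point of $f$, the function $E_{\rm sr}$ is $C^3$ near $x^*$, and the following hold at $x^*$ for a constant $K\ge1$.

1. $|q_i|\le K$ for all $i$, and the net charge $Q=\sum_iq_i$ satisfies $|Q|\ge N/K$.
2. $r_{ij}\ge1/K$ for $i\ne j$, and $\|H_*\|\le K$.
3. $\sum_{i\ne j}r_{ij}^2\|S_{ij}\|\le KN$.

Positive constants $c,C$ and implied constants depend only on $K$, and may change from line to line. Throughout, $N$ exceeds a threshold depending only on $K$.

With $g_k=\nabla f(x_k)$, the T-IHN iterates are $x_{k+1}=x_k+\lambda_kp_k$, where $p_k$ solves $M(x_k)p=-g_k$ approximately. In the setting of [17, Theorem 3], eventually $\lambda_k=1$ and the truncation test gives

$$\|M(x_k)p_k+g_k\|\le\|g_k\|^2. \tag{6}$$

If $M_*$ and $H_*$ are SPD and $\kappa$ is the ratio of the extreme eigenvalues of $M_*^{-1}H_*$, then a positive multiple $M$ of $M_*$ satisfies

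$$H_*\preceq M\preceq\kappa H_*. \tag{7}$$

We work with (7), which also makes sense when $H_*$ is singular.

## 3 Lower bound analysis

We first show that Assumption 1 is automatic for equal charges. Separation of global minimizers, and the smearing of charges used below, are standard in the theory of Coulomb gases [15].

**Lemma 1** *If $E_{\rm sr}=0$ and all $q_i=1$, then every local minimum point of $f$ satisfies Assumption 1 with an absolute constant $K$.*

*Proof* Only item 2 needs a proof. Subtracting $u_1$ from every block of a vector $u$ gives a vector $\tilde u$ with $u^TAu=\tilde u^TH_*\tilde u$. Hence $A\succeq0$. By (3) and (5), $\operatorname{tr}A_{ii}\le4\pi$, so all blocks of $A$ have norm at most $4\pi$. Since $\|A_{ij}\|\ge2r_{ij}^{-3}-C/N$, we get $r_{ij}\ge1/2$.

Let $G'=G*\eta_{1/8}*\eta_{1/8}$ and $A'_{ij}=-\nabla^2G'(X_{ij})$ for all $i,j$. The entries of $\nabla^2G$ are harmonic away from the origin, so $A-A'$ is block diagonal by the mean value property. For $v=\sum_ju_j\eta_{1/8}(\cdot-X_j)$,

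$$0\le u^TA'u=\frac{4\pi}N\sum_{\xi\in\Gamma}|P_\xi\hat v(\xi)|^2\le4\pi\int|v|^2\le C\|u\|^2 .$$

Thus $\|A'\|\le C$. The diagonal blocks of $A-A'$ are then bounded, and so is $\|H_*\|$. □

Let $W_\xi$ be the $3N\times3$ matrix with blocks $e^{\mathrm i\xi\cdot X_j}I$. The stiffness of the transverse waves of frequency $\xi$ is

$$\mathcal T(\xi)=\operatorname{tr}\big(P_\xi^\perp W_\xi^\dagger H_*W_\xi\big)\ge0 .$$

For the rest of this section, put $\xi_0=(2\pi/L)\mathbf e_1$, and let $u=W_{\xi_0}\mathbf e_1$ be a longitudinal wave of lowest frequency. The next lemma extends the classical picture of [6] to disordered minimum points.

**Lemma 2** *Under Assumption 1,*

$$\sum_{\xi\in\Gamma}\hat\eta(h\xi)^2\,\mathcal T(\xi)\le CN^2h^{-5}\quad(1\le h\le L), \tag{8}$$

$$u^\dagger H_*u=4\pi Q^2/N+O(L)\ \ge\ N/K^2. \tag{9}$$

*Proof* Let $\psi=\eta*\eta$, and define smooth radial functions $\psi_1=-\psi'/r$ and $\psi_2=-\psi_1'/r$. From $\nabla\psi=-X\psi_1$ we get $\hat\psi_1(t)=\int_t^\infty s\hat\psi(s)\,ds$ in radial notation, and $\hat\psi_2$ arises from $\hat\psi_1$ in the same way. Hence $\hat\psi_2\ge0$ everywhere, and $\hat\psi_2\ge c$ on the ball of radius $1/2$.

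The matrix field $\Psi=\nabla^2\psi-(\Delta\psi)I$ is even and divergence free. It satisfies $\hat\Psi(\xi)=|\xi|^2\hat\eta(\xi)^2P_\xi^\perp$ and $\Psi(0)=b_0I$ with $b_0=2\psi_1(0)$. Let $1\le h\le\epsilon L$, where the absolute constant $\epsilon\le1/4$ is chosen below. Fourier expansion gives

$$\Sigma:=\sum_{i,j}\operatorname{tr}\big(\Psi(X_{ij}/h)(H_*)_{ij}\big)=\frac{h^5}N\sum_{\xi}|\xi|^2\hat\eta(h\xi)^2\mathcal T(\xi).$$

Since $\|\Psi(Y)-\Psi(0)\|\le C|Y|^2$, (5) and item 3 show that $S+J$ contributes $O(N/h^2)$. Therefore

$$\Sigma=\sum_{i\ne j}q_iq_j\Big(\frac{4\pi b_0}N-\Theta(X_{ij})\Big)+O(N/h^2), \tag{10}$$

where $\Theta(X)=\operatorname{tr}(\Psi(X/h)\nabla^2G(X))$ for $X\ne0$. By (3) and $\nabla^2\psi=\psi_2XX^T-\psi_1I$,

$$\Theta(X)=\frac{2\psi_2(X/h)}{h^2|X|}+\Theta_1(X),\qquad \Theta_1(X)=\frac1N\operatorname{tr}\big(\Psi(X/h)(\nabla^2G_0)(X/L)\big).$$

The first term has integral $8\pi\psi_1(0)=4\pi b_0$. The second has integral zero because $\Psi$ is divergence free.

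We remove the singularity by setting

$$\Theta_2(X)=\frac{2\psi_2(X/h)}{h^2}\,\frac{1-e^{-|X|}}{|X|}+\Theta_1(X).$$

Then $\Theta_2(0)=O(h^{-2})$ and $\hat\Theta_2(0)=4\pi b_0+O(h^{-2})$. Separation gives $\sum_{i\ne j}|(\Theta-\Theta_2)(X_{ij})|\le CN/h^2$.

The Fourier transform of $(1-e^{-|X|})/|X|$ is $4\pi|\xi|^{-2}(1+|\xi|^2)^{-1}$. Hence the first term of $\Theta_2$ has transform

$$\frac1{\pi^2h^2}\int_{\mathbb R^3}\frac{\hat\psi_2(\zeta)\,d\zeta}{|\xi-\zeta/h|^2\,(1+|\xi-\zeta/h|^2)}\ \ge\ c\,(1+h|\xi|)^{-4}.$$

The function $Y\mapsto\Theta_1(hY)$ is supported in $|Y|\le2$, and its derivatives of order at most four are $O(1/N)$. Thus $|\hat\Theta_1(\xi)|\le C(h/L)^3(1+h|\xi|)^{-4}$. We can therefore fix $\epsilon$ so that $\hat\Theta_2(\xi)\ge c(1+h|\xi|)^{-4}$.

Since $\Theta_2$ is continuous with positive Fourier coefficients, its Fourier series converges absolutely. With $\hat q(\xi)=\sum_jq_je^{-\mathrm i\xi\cdot X_j}$, we have

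$$\sum_{i,j}q_iq_j\Theta_2(X_{ij})=\frac1N\sum_\xi\hat\Theta_2(\xi)|\hat q(\xi)|^2 .$$

In (10), the term $\xi=0$ cancels $4\pi b_0Q^2/N$ up to $O(N/h^2)$. We obtain

$$\frac{h^5}N\sum_\xi|\xi|^2\hat\eta(h\xi)^2\mathcal T(\xi)+\frac cN\sum_{\xi\ne0}\frac{|\hat q(\xi)|^2}{(1+h|\xi|)^4}\ \le\ \frac{CN}{h^2}. \tag{11}$$

All terms on the left are nonnegative.

*Proof of (8)* Taking $h=1/t$ in (11) gives

$$\sum_{|\xi|\le t}|\xi|^2\mathcal T(\xi)\le CN^2t^7$$

for $1/(\epsilon L)\le t\le1$. This extends to smaller $t$, because the sum is monotone in $t$ and vanishes for $t<2\pi/L$. It extends to $t\ge1$ because $\mathcal T\le3KN$. Hence $\sum_{t/2<|\xi|\le t}\mathcal T(\xi)\le CN^2t^5$ for all $t>0$. Now sum over $t=2^j/h$, $j\in\mathbb Z$, using $\hat\eta(\zeta)^2\le C(1+|\zeta|)^{-6}$. The remaining term is $\mathcal T(0)=3\le3N^2h^{-5}$.

*Proof of (9)* Taking $h=\epsilon L$ in (11) shows that $\mathcal T(\xi_0)$ and $|\hat q(\xi_0)|^2/N$ are $O(L)$. By (3), (5) and item 3,

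$$u^\dagger H_*u+\mathcal T(\xi_0)=\sum_{i,j}\cos(\xi_0\cdot X_{ij})\operatorname{tr}(H_*)_{ij}=\frac{4\pi}N\big(Q^2-|\hat q(\xi_0)|^2\big)+O(L).$$

Together with $|Q|\ge N/K$, this gives (9). □

The next two lemmas bring in sparsity. The first uses the usual coarea passage from isoperimetric to Poincaré inequalities [9].

**Lemma 3** *Let $Z\subset\mathbb T$ be a nonempty set of at most $\ell$ points, and let $d_Z$ be the distance to $Z$. If $\phi$ is a smooth real function on $\mathbb T$ with median $\bar\phi$, then*

$$\int|\phi-\bar\phi|\le C\sqrt\ell\int d_Z\,|\nabla\phi| .$$

*Proof* If a function $w$ of bounded variation vanishes on at least half of $\mathbb T$, the Sobolev–Poincaré inequality [9] gives $\|w\|_{L^{3/2}}\le C_0\int|\nabla w|$. By scaling, $C_0$ does not depend on $L$.

Let $U$ be a nonempty smooth open set of volume $V\le N/2$. Put $r=\delta V^{1/3}/\sqrt\ell$, with $\delta$ a small absolute constant. The set $\{d_Z<r\}$ has volume at most $\frac43\pi\ell r^3\le V/2$. For $w=\min\{1,d_Z/r\}\,1_U$ we get

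$$(V/2)^{2/3}\le C_0\Big(\frac1r\int_{\partial U}d_Z+\frac43\pi\ell r^2\Big).$$

Since $\ell r^2=\delta^2V^{2/3}$, the last term is absorbed for small $\delta$. Thus $V\le C\sqrt\ell\int_{\partial U}d_Z$. By Sard's theorem this applies to $U=\{\pm(\phi-\bar\phi)>t\}$ for almost every $t>0$. Integrate in $t$ and use the coarea formula. □

**Lemma 4** *Let Assumption 1 hold, and let $\nu\in\mathbb R^{3N}$ have at most $\ell$ nonzero entries. Put $\hat\nu(\xi)=\sum_j\nu_je^{-\mathrm i\xi\cdot X_j}$ and*

$$\omega(\nu)^2=\|\nu\|^2+\sum_h\frac{h^5}N\sum_{\xi\in\Gamma}\hat\eta(h\xi)^2|P_\xi^\perp\hat\nu(\xi)|^2,$$

*where $h$ runs over the powers of two in $[1,L]$. Then*

$$|\nu^Tu|\le C\,\frac{\ell\sqrt{\log N}}L\,\omega(\nu).$$

*Proof* Assume $\nu\ne0$, and let $Z=\{X_j:\nu_j\ne0\}$. The dipole potential

$$\phi_0=-\frac1{4\pi}\sum_j\nu_j\cdot\nabla G(\cdot-X_j)$$

is integrable, and harmonic outside $Z$. Define

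$$\phi_h=\phi_0*\eta_h,\qquad v_h=\sum_j\nu_j\eta_h(\cdot-X_j),\qquad z_h=v_h-\nabla\phi_h .$$

Then $\widehat{\nabla\phi_h}=P_\xi\hat v_h$ and $\hat z_h=\hat\eta(h\xi)P_\xi^\perp\hat\nu$. By separation, $\int|\nabla\phi_1|^2\le\int|v_1|^2\le C\|\nu\|^2$.

Let $h\ge1$. On $\{d_Z>h\}$ we have $v_h=0$, and the mean value property gives $\phi_h=\phi_0=\phi_1$. Hence $\nabla\phi_1=-z_h$ on that set. Splitting $\mathbb T$ into $\{d_Z\le1\}$ and the sets $\{h<d_Z\le2h\}$ yields

$$\int(1+d_Z)^5|\nabla\phi_1|^2\le C\|\nu\|^2+C\sum_hh^5\int|z_h|^2\le C\omega(\nu)^2 .$$

Also $\int(1+d_Z)^{-3}\le C\ell\log N$. Lemma 3 and the Cauchy–Schwarz inequality now give

$$\int|\phi_1-\bar\phi_1|\le C\ell\sqrt{\log N}\,\omega(\nu).$$

Finally, $\hat\eta(\xi_0)\ge1/2$, and integration by parts gives

$$\hat\eta(\xi_0)|\nu^Tu|=\Big|\int\partial_1\phi_1\,e^{-\mathrm i\xi_0\cdot X}dX\Big|\le\frac{2\pi}L\int|\phi_1-\bar\phi_1| .\qquad\square$$

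We can now prove the main theorem. As in [2], the rows are controlled collectively through Frobenius norms. Here these norms are restricted to transverse waves, one scale at a time.

**Theorem 1** (Arbitrary Sparse Matrices) *Let Assumption 1 hold. If a real symmetric matrix $M$ has $m$ nonzero entries and satisfies (7), then*

$$\kappa^{3/2}\,m\ge c\,N^{4/3}/\log N .$$

*Proof* By (7), $\|M\|\le K\kappa$ and $M^2\preceq K\kappa M\preceq K\kappa^2H_*$. Let $\nu^{(t)}$, $1\le t\le3N$, be the rows of $M$, and let $\ell_t$ count the nonzero entries of row $t$. We have $\sum_t\|\nu^{(t)}\|^2\le3NK^2\kappa^2$ and

$$\sum_t|P_\xi^\perp\hat\nu^{(t)}(\xi)|^2=\operatorname{tr}\big(P_\xi^\perp W_{-\xi}^\dagger M^2W_{-\xi}\big)\le K\kappa^2\mathcal T(-\xi).$$

Therefore (8) gives

$$\sum_t\omega(\nu^{(t)})^2\le C\kappa^2N\log N. \tag{12}$$

Call row $t$ heavy if $\ell_t>\bar\ell:=4K^3\kappa m/N$, and light otherwise. There are at most $N/(4K^3\kappa)$ heavy rows. Let $u'$ agree with $u$ in the heavy coordinates and vanish elsewhere. The entries of $u$ have modulus at most one, so (7) and (9) give

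$$u'^\dagger Mu'\le\frac N{4K^2}\le\frac14u^\dagger Mu .$$

By the Cauchy–Schwarz inequality for $M$, $|u'^\dagger Mu|\le\frac12u^\dagger Mu$. The light rows must supply the other half. Hence, by Lemma 4 and (12),

$$\begin{aligned}\frac N{2K^2}&\le|(u-u')^\dagger Mu|\le\frac{C\sqrt{\log N}}L\sum_{t\ \rm light}\ell_t\,\omega(\nu^{(t)})\\&\le\frac{C\sqrt{\log N}}L\,(\bar\ell m)^{1/2}\,(\kappa^2N\log N)^{1/2}\le\frac{C\kappa^{3/2}m\log N}L .\end{aligned}$$

Since $NL=N^{4/3}$, the theorem follows. □

Distance cutoffs obey a stronger bound, even if the retained entries are modified.

**Theorem 2** (Distance Cutoffs) *Let Assumption 1 hold, and let $\tau\ge1$. If a real symmetric matrix $M$ satisfies (7) and $M_{ij}=0$ whenever $r_{ij}>\tau$ at $x^*$, then $\kappa\ge cN^{2/3}/\tau^2$.*

*Proof* Put $\mu_{ij}=\mathbf e_1^TM_{ij}\mathbf e_1$. Let $F_j=\cos(\xi_0\cdot X_j)$ for all $j$, or $F_j=\sin(\xi_0\cdot X_j)$ for all $j$. The function $t\mapsto\sum_{i,j}\mu_{ij}e^{\mathrm it(F_i-F_j)}$ is bounded on $\mathbb R$ by $K\kappa N$, and its frequencies have modulus at most $2\pi\tau/L$. Bernstein's inequality [3], applied twice, gives

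$$\Big|\sum_{i,j}\mu_{ij}(F_i-F_j)^2\Big|\le(2\pi\tau/L)^2K\kappa N .$$

The two choices of $(F_i-F_j)^2$ add up to $2-2\cos(\xi_0\cdot X_{ij})$. Thus $|\sum_{i,j}\mu_{ij}-u^\dagger Mu|\le C\kappa\tau^2L$. Testing (7) on the translation $W_0\mathbf e_1$ gives $\sum_{i,j}\mu_{ij}\le\kappa$. By (9), $N/K^2\le C\kappa\tau^2L$. □

We next translate Theorem 1 into statements about T-IHN. As in [17], let $e_k=x_k-x^*$ and $\|e\|_*=\|M_*^{1/2}e\|$.

**Corollary 1** *Let Assumption 1 hold, let $H_*$ and $M_*$ be SPD, and let $M_*$ have $m$ nonzero entries.*

(a) *Condition (1) implies $m\ge c(1-\beta)^{3/2}N^{4/3}/\log N$.*

(b) *For every $\lambda>0$, the factor $\varrho=\rho(I-\lambda M_*^{-1}H_*)$ satisfies*

$$\varrho\ge1-C\big(m\log N/N^{4/3}\big)^{2/3}.$$

(c) *Suppose that $0<\varrho<1$, that $M(x)$ is Lipschitz near $x^*$, and that the iterates use $\lambda_k=\lambda$ and satisfy (6). Then there are initial guesses $x_0\ne x^*$, arbitrarily close to $x^*$, with $\|e_k\|_*\ge\frac12\varrho^k\|e_0\|_*$ for all $k$.*

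*Proof* Condition (1) gives $\kappa<(1+\beta)/(1-\beta)$. Also, $\varrho\ge(\kappa-1)/(\kappa+1)$ for every $\lambda$. Thus (a) and (b) follow from Theorem 1.

For (c), the matrix $\Phi=I-\lambda M_*^{-1}H_*$ is self-adjoint in the $M_*$ inner product and has norm $\varrho$ there. Near $x^*$, (6) gives $\|e_{k+1}-\Phi e_k\|_*\le\varrho C'\|e_k\|_*^2$, with a problem-dependent constant $C'$. For small $e_0$ the errors decrease geometrically, so that

$$\|e_k\|_*\le\varrho^k\|e_0\|_*\prod_{j<k}(1+C'\|e_j\|_*)\le2\varrho^k\|e_0\|_* .$$

Summing the remainders gives $\|e_k-\Phi^ke_0\|_*\le4C'\varrho^k\|e_0\|_*^2/(1-\varrho)$. Take for $e_0$ a sufficiently small eigenvector of $\Phi$ whose eigenvalue has modulus $\varrho$. □

## 4 Application to a charged crystal

In this section we show that Theorem 1 is sharp up to its logarithm. Let $L$ be a large power of two, and label the atoms by $\Lambda=(\mathbb Z/L\mathbb Z)^3$, with atom $0$ tethered. Take

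$$q_j=1,\qquad E_{\rm sr}(x)=\frac\sigma2\sum_{j\in\Lambda}\sum_{l=1}^3|X_{j+\mathbf e_l}-X_j|^2,\qquad X_j^*=j. \tag{13}$$

The gradient vanishes at $x^*$ by inversion symmetry. All constants in this section are absolute.

From now on $u:\Lambda\to\mathbb R^3$ is arbitrary, and $\hat u(\xi)=\sum_ju_je^{-\mathrm i\xi\cdot j}$ for $\xi\in\Gamma\cap(-\pi,\pi]^3$. Let $D_l$ be the forward difference in direction $l$. The discrete gradient $D=(D_1,D_2,D_3)$ has symbol $d(\xi)=(e^{\mathrm i\xi_l}-1)_{l=1}^3$, with $c|\xi|\le|d(\xi)|\le|\xi|$. Define

$$\mathcal E(u)=u^T\mathcal Lu=\sum_l\|D_lu\|^2,\qquad\mathcal P(u)=\frac1N\sum_{\xi\ne0}\frac{|d(\xi)^\dagger\hat u(\xi)|^2}{|\xi|^2}.$$

**Lemma 5** *There is an absolute constant $\sigma$ for which the crystal (13) satisfies*

$$c\,(\mathcal E(u)+\mathcal P(u))\le u^T(S+A)u\le C(\mathcal E(u)+\mathcal P(u))\quad\text{for all }u.$$

*In particular, $H_*$ is SPD and Assumption 1 holds with an absolute constant $K$.*

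*Proof* We have $S=\sigma\mathcal L$, and $A$ has symbol $\sum_{j\ne0}(1-\cos\xi\cdot j)\nabla^2G(j)$. By the mean value property, $G$ may be replaced here by $G*\eta_{1/2}$. Inserting its Fourier series turns the symbol into

$$4\pi\sum_{\gamma\in2\pi\mathbb Z^3}\big[Y(\gamma+\xi)-Y(\gamma)\big],\qquad Y(\zeta)=\hat\eta(\zeta/2)P_\zeta .$$

The term $\gamma=0$ contributes $4\pi P_\xi+O(|\xi|^2)$. The other terms add up to a smooth even function on $[-\pi,\pi]^3$ that is independent of $L$ and vanishes at zero. So the symbol is $4\pi P_\xi+O(|\xi|^2)$.

For a large fixed $\sigma$, the symbol of $S+A$ therefore lies between two positive constant multiples of $P_\xi+|\xi|^2I$. The inequalities follow because $d(\xi)=\mathrm i\xi+O(|\xi|^2)$. The kernel of $S+A$ consists of the translations, on which $J$ is positive definite. The remaining items of Assumption 1 are immediate. □

We fix this $\sigma$. The construction uses the following theorem of Marcus, Spielman and Srivastava.

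**Lemma 6** [12, Theorem 1.4] *Let $y_1,\dots,y_n$ be independent random vectors with finite support such that $\sum_i\mathbb E\,y_iy_i^T\preceq I$ and $\mathbb E\|y_i\|^2\le1$ for all $i$. Then $\sum_iy_iy_i^T\preceq4I$ with positive probability.*

In [12] the expectations add up to $I$. The form above follows by appending deterministic vectors from a spectral decomposition of $I-\sum_i\mathbb E\,y_iy_i^T$.

**Theorem 3** (Matching Upper Bound) *For the crystal (13) and every $\kappa\ge1$, there is an SPD matrix $M$ with at most $C(N+N^{4/3}\kappa^{-3/2})$ nonzero entries such that $H_*\preceq M\preceq C\kappa H_*$.*

*Proof* We first replace $\mathcal P$ by a multilevel sum, in the spirit of [4], whose terms are squared fluxes through spherical shells. Each flux is then replaced by a sparse quadrature rule.

After increasing $\kappa$ by a bounded factor, assume that $\kappa=s_0^2$, where $s_0$ is a power of two exceeding an absolute constant chosen below. Let $s$ run over the powers of two in $[s_0,L/16]$. This range may be empty. For each $s$, put

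$$\bar a=\kappa^{1/4}s^{5/8}L^{-1/8}.$$

Let $a$ be the largest power of eight not exceeding $\max\{1,\bar a\}$, and let $b=a^{2/3}$. Then $1\le b\le a\le s$, and $a$ and $b$ divide $L$. Moreover,

$$a\ge\bar a/8,\qquad\text{and}\qquad a^4/s^2\le\kappa(s/L)^{1/2}\ \text{ if }a>1. \tag{14}$$

Let $\varphi_s$ be the restriction of $1_{\{|X|\le s\}}*\eta_a$ to $\Lambda$. Put $v_{s,y}=D\varphi_s(\cdot-y)$ and

$$\mathcal V(u)=\sum_s\frac{b^3}{s^4}\sum_{y\in b\Lambda}(v_{s,y}^Tu)^2 .$$

*Step 1: Exact fluxes.* We claim that

$$\mathcal V\le C\mathcal P,\qquad\kappa\mathcal E+\mathcal V\ge c\,\mathcal P. \tag{15}$$

Let $F_s(y)=v_{s,y}^Tu$ for all $y\in\Lambda$, and let $\mathcal V_0(u)=\sum_ss^{-4}\|F_s\|^2$. Since $\hat F_s=\hat\varphi_s\,d^\dagger\hat u$, the form $\mathcal V_0$ arises from $\mathcal P$ by weighting frequency $\xi$ with $\sum_s\mu_s(\xi)$, where $\mu_s=s^{-4}|\xi|^2\hat\varphi_s^2$.

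The Fourier transform of $1_{\{|X|\le s\}}*\eta_a$ on $\mathbb R^3$ has modulus at most $Cs^3(1+s|\xi|)^{-2}(1+a|\xi|)^{-2}$. In the Poisson summation formula for $\hat\varphi_s$, the shifted terms add up to $O(sa^{-2})$, which obeys the same bound on $[-\pi,\pi]^3$. Hence

$$\mu_s(\xi)\le C(s|\xi|)^2(1+s|\xi|)^{-4}(1+a|\xi|)^{-4}. \tag{16}$$

Summing over $s$ gives $\mathcal V_0\le C\mathcal P$.

If $0<|\xi|\le1/(2s_0)$, then some $s$ in our range satisfies $1/4<s|\xi|\le1/2$, because $|\xi|\ge2\pi/L$. The function $\varphi_s$ is even, nonnegative and supported in $|j|\le2s$. Thus $\hat\varphi_s(\xi)\ge\frac12\sum_j\varphi_s(j)\ge cs^3$, and $\mu_s(\xi)\ge c$. If $|\xi|>1/(2s_0)$, then $\kappa|d(\xi)|^2\ge c$. So $\kappa\mathcal E+\mathcal V_0\ge c\mathcal P$, with $c$ independent of $s_0$.

To pass to $\mathcal V$, let $R_lF$ be the function $F$ with the $l$th coordinate of its argument rounded down to a multiple of $b$. Put $R=R_1R_2R_3$, so that $\mathcal V(u)=\sum_ss^{-4}\|RF_s\|^2$. The Cauchy–Schwarz inequality gives $\|(R_l-I)F\|\le b\|D_lF\|$. Operators in different directions commute, and so

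$$\|RF-F\|\le\sum_{\emptyset\ne U\subset\{1,2,3\}}b^{|U|}\Big\|\prod_{l\in U}D_lF\Big\| .$$

By (16) and $b\le a$,

$$s^{-4}\|RF_s-F_s\|^2\le C\max_\xi\big[(b|\xi|)^2(1+b|\xi|)^4\mu_s(\xi)\big]\,\mathcal P(u)\le C(b/s)^2\,\mathcal P(u).$$

Since $b/s\le s^{-1/3}$, it follows that $|\mathcal V^{1/2}-\mathcal V_0^{1/2}|\le Cs_0^{-1/3}\mathcal P^{1/2}$. This proves (15) once $s_0$ exceeds an absolute constant.

*Step 2: Sparse quadrature.* For each $s$, partition $\Lambda$ into cubic cells of side $a$. The entries of $v_{s,y}$ are $O(1/a)$, and vanish unless $\big||j-y|-s\big|\le a+1$. Hence the support of $v_{s,y}$ meets at most $C(s/a)^2$ cells. Each cell is met by at most $Cs^2a/b^3$ of the vectors with $y\in b\Lambda$.

Split $v_{s,y}$ into pieces according to cell, coordinate direction and sign. Each nonzero piece has the form $\pm w\theta$, where $\theta$ is a probability distribution on the cell, $0<w\le Ca^2$, and $w\theta_j\le C/a$. Replace the piece by a single entry $\pm w$, in the same direction, at a site drawn from $\theta$. All draws are independent.

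The resulting vector $\tilde v_{s,y}$ has at most $C(s/a)^2$ nonzero entries. The error $z_{s,y}=\tilde v_{s,y}-v_{s,y}$ has expectation zero and is orthogonal to the translations. It vanishes if $a=1$, so the second bound in (14) is available whenever there is an error.

A piece contributes at most $Ca\sum_{j\in\rm cell}|u_j-\bar u|^2$ to the variance of $z_{s,y}^Tu$, where $\bar u$ is the average of $u$ over the cell. By the discrete Poincaré inequality on a cube, this is at most $Ca^3$ times the part of $\mathcal E(u)$ carried by the edges inside the cell. Counting the vectors that meet each cell, we get

$$\sum_{s,y}\frac{b^3}{s^4}\,\mathbb E(z_{s,y}^Tu)^2\le C\sum_{s:\,a>1}\frac{a^4}{s^2}\,\mathcal E(u)\le C\kappa\,\mathcal E(u). \tag{17}$$

Independence also gives $\mathbb E|\hat z_{s,y}(\xi)|^2\le\sum w^2\le Cs^2a^2$, the sum running over the pieces. In three dimensions, $N^{-1}\sum_{\xi\ne0}|d(\xi)|^{-2}\le C$. Inverting $\mathcal L$ on the orthogonal complement of the translations and using $b^3=a^2$, we obtain for $a>1$

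$$\frac{b^3}{s^4}\,\mathbb E\|\mathcal L^{-1/2}z_{s,y}\|^2\le\frac{Ca^4}{s^2}\le C\kappa. \tag{18}$$

By (17) and (18), Lemma 6 applies to the vectors $(b^3/(C\kappa s^4))^{1/2}\mathcal L^{-1/2}z_{s,y}$. We fix an outcome for which

$$\sum_{s,y}\frac{b^3}{s^4}(z_{s,y}^Tu)^2\le C\kappa\,\mathcal E(u)\quad\text{for all }u. \tag{19}$$

*Step 3: The matrix.* Define

$$M_0=J+\kappa\mathcal L+\sum_s\frac{b^3}{s^4}\sum_{y\in b\Lambda}\tilde v_{s,y}\tilde v_{s,y}^T .$$

By (19) and the triangle inequality, $u^TM_0u$ lies between two positive constant multiples of $u^TJu+\kappa\mathcal E(u)+\mathcal V(u)$. Then (15) and Lemma 5 give $cH_*\preceq M_0\preceq C\kappa H_*$, and we take $M=M_0/c$. By (14), its number of nonzero entries is at most

$$CN+C\sum_s\frac N{b^3}\Big(\frac sa\Big)^4\le CN+CN\kappa^{-3/2}L^{3/4}\sum_ss^{1/4}\le C\big(N+N^{4/3}\kappa^{-3/2}\big).\qquad\square$$

**Remark 1** For this crystal and $m\ge CN$, let $\kappa_{\rm opt}(m)$ be the infimum of $\kappa$ in (7) over matrices with at most $m$ nonzeros. Theorems 1 and 3 give

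$$c\Big(1+\frac{N^{4/3}}{m\log N}\Big)^{2/3}\le\kappa_{\rm opt}(m)\le C\Big(1+\frac{N^{4/3}}m\Big)^{2/3}.$$

In particular, a suitably scaled matrix with $O(N^{4/3})$ nonzeros satisfies (1) for some Wolfe parameters independent of $N$.

**Remark 2** Since $\mathcal P\le CL^2\mathcal E$, the nearest-neighbor matrix $\mathcal L+J$ gives $\kappa=O(N^{2/3})$. Thus Theorem 2 is sharp for fixed $\tau$.

## 5 Conclusion

For charged periodic systems satisfying Assumption 1, T-IHN with a constant steplength and accurate inner solves cannot combine a nearly linear number of nonzeros with a local rate independent of $N$. The required number of nonzeros is at least of order $N^{4/3}/\log N$. The crystal of Sect. 4 shows that the exponent $4/3$ is optimal, and so is the exponent $2/9$ for the condition number at linear sparsity.

The net charge assumption excludes neutral systems, and the periodic setting excludes the isolated protein tested in [17]. The bounds count the nonzero entries of $M$ itself, so they do not restrict dense operators applied through fast transforms or factorizations. The matrices of Theorem 3 have entries different from those of $H_*$, and Lemma 6 proves their existence without giving an efficient construction. We leave open such a construction and the removal of the logarithm in (2).
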